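# Partially Linear Functional Additive Models for Sparsely Observed Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for additive regression on functional principal component scores requires the errors in the estimated scores to vanish. Wong, Li and Zhu (2019) asked whether such models can be estimated when these errors persist. We show that two noisy measurements per subject suffice, provided the scores are independent and the scalar covariates have an additive regression on them. The model may have infinitely many components, and the eigenfunctions, score distributions and noise distribution are all unknown. If either structural condition is dropped, no fixed number of measurements suffices. For $n$ subjects with a bounded number of measurements and $r$ times differentiable components, the minimax squared error is of order $(\log n)^{-r}$. We also determine the minimax rate when the number $N$ of measurements grows up to a small power of $n$. When the covariance is Lipschitz and the components decay quickly, the minimax error for the linear coefficients is of order $n^{-1/2}+(N\log n)^{-r}$ for every $N\ge2$. Root-$n$ estimation is then possible exactly when $N\gtrsim n^{1/(2r)}/\log n$.

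**Key Words:** Additive model; Deconvolution; Identifiability; Measurement error; Minimax rate; Sparse functional data.

**Short title:** Sparsely Observed Functional Additive Models.

## 1 Introduction

In many longitudinal studies, a predictor curve is seen only at a few irregular times and with noise. Pooling across subjects recovers its mean, covariance and eigenfunctions (Yao et al., 2005). Pooling also suffices for functional linear regression, which depends only on second moments, and Yan and Yao (2026) recently obtained the minimax rates for that model from sparse to dense designs.

Much less is known for nonlinear models. The functional additive model (FAM) of Müller and Yao (2008) writes the regression as a sum of unknown functions of the principal component scores. Zhu et al. (2014) added component selection. Wong et al. (2019) introduced the partially linear functional additive model (PLFAM), which includes scalar covariates and a growing number of scores from multivariate functional principal component analysis (mFPCA). The theory in these papers, and the general theory of imperfect predictors in Jeon and Van Bever (2022), relies on score errors that tend to zero. The rates of Jiao and McKeague (2026) concern exactly observed scores in a fixed basis.

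To justify pre-smoothing, Wong et al. (2019) appeal to a result of Li et al. (2010) that requires on the order of $n^{5/4}$ measurements per curve. In their Section 3.1 they pose the problem of estimating FAM or PLFAM consistently when the score errors do not diminish. This is not a standard errors-in-variables problem. Every measurement mixes infinitely many scores, so the error in a proxy for one score contains the other scores. That error has an unknown distribution and is itself related to the response.

We solve this problem and determine the cost of sparse sampling.

1. Two measurements per subject identify the model if the scores are independent and the regression of the scalar covariates on them is additive (Theorem 1). Neither condition can be dropped, however large the fixed number of measurements (Theorem 2).
2. We give matching upper and lower bounds for both parts of the model, from $N=2$ up to a power of $n$ (Theorems 3 and 5). In this range, not knowing the eigenfunctions or the distributions has no effect on the rate.
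3. Under stronger smoothness and decay conditions, we find the rate for the linear coefficients for all $N$, and hence the threshold for root-$n$ estimation (Theorem 4 and Corollary 1). For twice differentiable components the threshold is $n^{1/4}/\log n$.

Our identification argument builds on the identity of Kotlarski (1967), which Li and Vuong (1998) and Schennach (2004) used for repeated measurements and Bonhomme and Robin (2010) extended to finitely many independent factors. Here integration over the time of one measurement isolates a single score among infinitely many, and a covariance under complex weights removes all other additive components. By comparison, the additive deconvolution method of Han and Park (2018) uses a separate proxy for each covariate and known error distributions.

We also use partialling out (Robinson, 1988), polynomial extrapolation (see Demanet and Townsend, 2019), unbiased correction of an estimating criterion (Stefanski, 1989) and the Poisson estimator of an exponential (Beskos et al., 2006). The resolution $(N\log n)^{-1/2}$ underlying our rates has a counterpart for binomial mixtures (Vinayak et al., 2019).

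Section 2 sets out the model, Section 3 constructs the estimators, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the supplementary material that follows the references.

## 2 Model and Assumptions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $\|\cdot\|_\infty$ for the supremum norm. The norm $\|\cdot\|_q$ is the $L^q$ norm over a new subject, with all estimates held fixed. Put $\ell=\log n$ and $\mathrm i=\sqrt{-1}$.

### 2.1 Principal components and the sampling scheme

Let the functional predictor have $d$ coordinates. We lay their domains end to end as $d$ equal subintervals of $[0,1]$, so that mFPCA becomes the principal component analysis of one process $X$. Continuity conditions apply within these subintervals and their products, and every partition into bins refines them.

Let $X$ have mean $\mu$ and covariance $\mathcal C$, with eigenpairs $(\lambda_k,\psi_k)$. Then
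$$
X(t)=\mu(t)+\sum_{k\ge1}a_k(t)\xi_k,\qquad a_k=\lambda_k^{1/2}\psi_k,
$$
where the standardized scores $\xi_k$ are uncorrelated with mean zero and variance one. For each of $n$ independent subjects we observe a response $Y$, a covariate $Z\in\mathbb R^p$ and the pairs
$$
(T_j,W_j),\qquad W_j=X(T_j)+e_j,\qquad j=1,\dots,N.
$$
The $T_j$ are i.i.d. uniform on $[0,1]$. The $e_j$ are i.i.d. with mean zero and finite variance. The times, the errors and $(Y,Z,X)$ are mutually independent. Let $\phi_k$ and $\phi_e$ be the characteristic functions of $\xi_k$ and $e_1$.

For the rate results, fix $A\ge1$, $\alpha>1$ and $0<\beta\le1$.

**Assumption 1.** *The functions $\mu$ and $\mathcal C$ are bounded by $A$ and are $\beta$-Hölder with constant $A$. For all $k$,*
$$
A^{-1}k^{-\alpha}\le\lambda_k\le Ak^{-\alpha},\qquad \lambda_k-\lambda_{k+1}\ge A^{-1}k^{-\alpha-1},\qquad \|\psi_k\|_\infty\le A .
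$$

**Assumption 2.** *For all real $u$ and square summable $(u_k)$, $\mathbb E\exp(ue_1)\le\exp(Au^2)$ and $\mathbb E\exp(\sum_ku_k\xi_k)\le\exp(A\sum_ku_k^2)$.*

**Assumption 3.** *(a) The scores are independent. (b) For all $k$ and real $u$, both $|\phi_k(u)|$ and $|\phi_e(u)|$ are at least $\exp(-Au^2)$.*

The eigenvalue conditions follow Cai and Hall (2006), and independence of the scores goes back to Müller and Yao (2008). Assumptions 2 and 3(b) allow normal laws, normal scale mixtures with bounded scale, and two-component normal location mixtures with unequal weights. No density is required.

### 2.2 The regression model

The model is
$$
Y=Z^\top\theta+F(X)+\varepsilon,\qquad F(X)=f_0+\sum_{k\ge1}f_k(\xi_k),\qquad \mathbb E(\varepsilon\mid Z,X)=0, \tag{1}
$$
together with
$$
\mathbb E(Z\mid X)=g_0+\sum_{k\ge1}g_k(\xi_k). \tag{2}
$$
Here $Y$ and $Z$ are square integrable, the terms with $k\ge1$ have mean zero, and the series converge in $L^2$. The case $p=0$ is the FAM, for which (2) is void.

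For a random variable $U$, put
$$
H_U=\mathbb E(U\mid X),\qquad \widetilde U=U-H_U,\qquad \sigma^2(U)=\mathbb E\widetilde U^2 .
$$
Let $\Sigma=\mathbb E\widetilde Z\widetilde Z^\top$. Fix an integer $r\ge2$ and a number $b>1/2$, and write $|f|_r=\max_{1\le j\le r}\|f^{(j)}\|_\infty$.

**Assumption 4.** *Equations (1) and (2) hold. The seminorm $|\cdot|_r$ of $f_k$, and of each coordinate of $g_k$, is at most $Ak^{-b}$. Also $|\theta|\le A$, $\mathbb EY^4+\mathbb E|Z|^4\le A$ and $\Sigma\succeq A^{-1}I$.*

The seminorm is finite for linear functions. It is also finite for $C^r[0,1]$ functions of the Gaussian distribution function, which is the score transformation used by Wong et al. (2019).

Let $\mathcal U$ consist of $Y$, the coordinates of $Z$, and their pairwise sums. Each $U\in\mathcal U$ has an additive regression $H_U=\mathbb EU+\sum_kh_k(\xi_k)$. Since $\widetilde Y=\widetilde Z^\top\theta+\varepsilon$,
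$$
\theta=\Sigma^{-1}\mathbb E\widetilde Z\widetilde Y,\qquad F=H_Y-\theta^\top H_Z,\qquad 2\mathbb E\widetilde U\widetilde U'=\sigma^2(U+U')-\sigma^2(U)-\sigma^2(U'). \tag{3}
$$
It is therefore enough to recover $H_U$ and $\sigma^2(U)$ for each $U\in\mathcal U$. We fix $U$ and define
$$
\chi_k(u)=\mathbb E\{h_k(\xi_k)\exp(\mathrm iu\xi_k)\}.
$$

## 3 Estimation

### 3.1 Estimation in mFPCA

Take a first subsample of $n_1$ subjects and divide $[0,1]$ into $J$ equal bins. On a bin $I$, let $\widehat\mu$ be the subsample average of $JN^{-1}\sum_jW_j1\{T_j\in I\}$. On $I\times I'$, let $\widehat{\mathcal C}+\widehat\mu\otimes\widehat\mu$ be the average of
$$
\frac{J^2}{N(N-1)}\sum_{j\ne j'}W_jW_{j'}1\{T_j\in I,\ T_{j'}\in I'\}. \tag{4}
$$
Let $(\widehat\lambda_k,\widehat\psi_k)$ be the orthonormal eigenpairs of $\widehat{\mathcal C}$ with nonnegative eigenvalues, in decreasing order. Project $\widehat\lambda_k$ onto $[A^{-1}k^{-\alpha},Ak^{-\alpha}]$ and truncate $\widehat\psi_k$ at $\pm2A$. Put
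$$
\widehat a_k=\widehat\lambda_k^{1/2}\widehat\psi_k,\qquad \widehat\xi_k(x)=\widehat\lambda_k^{-1/2}\langle x-\widehat\mu,\widehat\psi_k\rangle .
$$
The functional $\widehat\xi_k$ is used to express the fitted regression. We never need its value at the curve of a sampled subject.

### 3.2 Estimation of PLFAM over a sieve

Given $K$ and bandwidths $\Omega_k$, let $\mathcal H$ consist of the real functions
$$
H(x_1,\dots,x_K)=c_0+\sum_{k\le K}H_k(x_k),\qquad H_k(x)=\sum_{\omega\in\ell^{-1}\mathbb Z,\ |\omega|\le\Omega_k}c_{k\omega}\exp(\mathrm i\omega x),
$$
whose coefficients satisfy
$$
|c_0|\le\ell^3\sum_{k\le K}k^{-b},\qquad \sum_\omega(1+|\omega|)^4|c_{k\omega}|^2\le\ell^3k^{-2b}. \tag{5}
$$
The next two subsections construct estimates $\widehat R(H)$ of the risk $R(H)=\mathbb E\{U-H(\xi)\}^2$. Let $\widehat H$ minimize $\widehat R$ over $\mathcal H$, and set
$$
\widehat H_U(x)=\widehat H\{\widehat\xi(x)\},\qquad \widehat\sigma^2(U)=\widehat R(\widehat H).
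$$
Substitution in (3) gives $\widehat\theta$ and $\widehat F$.

### 3.3 Estimating the risk under sparse sampling

The construction rests on the following identity.

**Proposition 1.** *Suppose that $\mu$ and $\mathcal C$ are continuous and the scores are independent. Fix $k$ and $t$, and put*
$$
a=a_k(t),\qquad S=\lambda_k^{-1/2}\{W_1-\mu(T_1)\}\psi_k(T_1),\qquad m_G(v)=\mathbb E\{G\exp(\mathrm ivW_2)\mid T_2=t\}
$$
*for $G\in\{1,U,S,US\}$. If $m_1$ has no zero between $0$ and $v$, then*
$$
\phi_k(av)=\exp\Big(\mathrm ia\int_0^v\frac{m_S}{m_1}\Big),\qquad
\chi_k(av)=\mathrm ia\,\phi_k(av)\int_0^v\Big(\frac{m_{US}}{m_1}-\frac{m_Um_S}{m_1^2}\Big). \tag{6}
$$

Split the subjects into three subsamples of nearly equal size. Use the first in Section 3.1 with $J\asymp n^{1/8}$. The positive constants $\kappa,\tau,\varsigma,D$ below are chosen in the proof and depend only on the constants in the assumptions. Set
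$$
V=(\tau\ell)^{1/2},\quad L=\lceil n^\kappa\rceil,\quad x_k=(Ak^\alpha)^{-1/2},\quad y_k=(Nk^{-\alpha})^{1/2},\quad \eta=\min\Big(\frac12,\frac{2b-1}{2\alpha r}\Big),
$$
$$
K=\lceil N^{1/\alpha}\ell^{r/(2b-1)}\rceil,\qquad 2\Omega_k=\varsigma V\max(y_k,y_k^\eta). \tag{7}
$$

*Step 1: low frequencies from two measurements.* For $k\le L$, let $I_k$ be a bin on which $|\widehat\psi_k|$ is largest, and let $t_k$ be its midpoint. Estimate $m_G(v)$ at $t=t_k$ by the second-subsample average of $JG\exp(\mathrm ivW_2)1\{T_2\in I_k\}$, using $\widehat\mu,\widehat\lambda_k,\widehat\psi_k$ in $S$. Apply (6) with $a=\widehat a_k(t_k)$ and $|v|\le V$. Since $|\widehat a_k(t_k)|\ge x_k$, this estimates $\phi_k$ and $\chi_k$ on $[-x_kV,x_kV]$.

*Step 2: extrapolation and the noise distribution.* Extend these estimates to $[-x_k^\eta V,x_k^\eta V]$ by the polynomial interpolation in Lemma 2 of the supplement. Call the results $\check\phi_k$ and $\check\chi_k$. Using the estimate $\widehat m_1$ at $t_1$, put
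$$
\check\phi_e(v)=\frac{\widehat m_1(v)\exp\{-\mathrm iv\widehat\mu(t_1)\}}{\prod_{l\le L}\check\phi_l\{v\widehat a_l(t_1)\}},\qquad |v|\le V/(2A^2).
$$
Each estimated characteristic function is projected onto the unit disc.

*Step 3: high frequencies from all measurements.* For a subject in the third subsample, let $\gamma_{kl}=N^{-1}\sum_j\widehat\psi_k(T_j)\widehat\psi_l(T_j)$. Call the subject *$k$-regular* if
$$
\gamma_{kk}\ge1/2\quad\text{and}\quad|\gamma_{kl}|\le D\{\log(2l)/N\}^{1/2}\ \text{ for all }l\le L,\ l\ne k .
$$
For $k\le K$ and $|\omega|\le\varsigma y_kV$, define
$$
v_j=\frac{\omega\widehat\psi_k(T_j)}{N\gamma_{kk}\widehat\lambda_k^{1/2}},\qquad \widehat u_l=\sum_jv_j\widehat a_l(T_j),
$$
so that $\widehat u_k=\omega$. With $\bar U$ the second-subsample mean, put
$$
\widehat B=\prod_j\big[\exp\{\mathrm iv_j\widehat\mu(T_j)\}\check\phi_e(v_j)\big]\prod_{l\le L,\,l\ne k}\check\phi_l(\widehat u_l),\qquad
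\widehat Q=\bar U+\sum_{l\le L,\,l\ne k}\frac{\check\chi_l(\widehat u_l)}{\check\phi_l(\widehat u_l)} .
$$
Let $\widehat\phi_k(\omega)$ and $\widehat\chi_k(\omega)$ be the averages over $k$-regular subjects of
$$
\widehat B^{-1}\exp\Big(\mathrm i\sum_jv_jW_j\Big)\qquad\text{and}\qquad(U-\widehat Q)\widehat B^{-1}\exp\Big(\mathrm i\sum_jv_jW_j\Big). \tag{8}
$$
The factor $\widehat B$ removes the noise and the other scores from the proxy. The term $\widehat Q$ removes the effect of those scores on the response. If $y_k<1$, apply Lemma 2 once more to reach $|\omega|\le2\Omega_k$.

*Step 4: the risk.* By independence,
$$
R(H)=\operatorname{var}(U)+\Big(\mathbb EU-c_0-\sum_{k\le K}\mathbb EH_k\Big)^2+\sum_{k\le K}\{\mathbb EH_k^2-(\mathbb EH_k)^2-2\mathbb Eh_kH_k\}, \tag{9}
$$
where
$$
\mathbb EH_k=\sum_\omega c_{k\omega}\phi_k(\omega),\quad \mathbb EH_k^2=\sum_{\omega,\omega'}c_{k\omega}c_{k\omega'}\phi_k(\omega+\omega'),\quad \mathbb Eh_kH_k=\sum_\omega c_{k\omega}\chi_k(\omega).
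$$
Define $\widehat R$ by inserting $\widehat\phi_k$, $\widehat\chi_k$ and the sample moments of $U$ in (9), and taking the real part.

### 3.4 Estimating the risk under denser sampling

When $N$ is at least a power of $n$, we use a direct correction. Take
$$
n_1=\lfloor n/\ell\rfloor,\qquad J\asymp n^{1/4}N^{1/2},\qquad K=\lfloor N^{1/\alpha}\rfloor,\qquad \Omega_k=(\tau'Nk^{-\alpha}\ell)^{1/2},
$$
with $\tau'>0$ small. Let $P_n$ denote the average over the remaining $n-n_1$ subjects.

For each of these subjects, use the first $N_1=\lfloor N/2\rfloor$ measurements to form a pilot curve $\bar X$ with $J'\asymp N^{1/4}$ equal bins. Its value on a bin $I$ is $J'N_1^{-1}\sum_{j\le N_1}W_j1\{T_j\in I\}$. Draw an independent Poisson variable $\Pi$ with mean $\nu=N/4$, cap it at $N-N_1$, and define
$$
\mathcal E(w)=\exp(\mathrm i\langle w,\bar X-\widehat\mu\rangle)\prod_{j=N_1+1}^{N_1+\Pi}\big[1+\mathrm i\nu^{-1}w(T_j)\{W_j-\bar X(T_j)\}\big]. \tag{10}
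$$
After expansion, the loss $[U-H\{\widehat\xi(X)\}]^2$ depends on $X$ only through exponentials $\exp(\mathrm i\langle w,X-\widehat\mu\rangle)$, and it is linear in them. Replace each exponential by $\mathcal E(w)$, apply $P_n$, and take the real part. This defines $\widehat R(H)$.

## 4 Theoretical Results

### 4.1 Identification

The first theorem needs no smoothness of the additive components.

**Theorem 1.** *Suppose that (1) and (2) hold with $\Sigma$ nonsingular, that $\mu$ and $\mathcal C$ are continuous, that the positive eigenvalues are distinct, and that the scores are independent. Suppose also that either*

*(i) for each $k$, $\mathbb E\exp(c_k|\xi_k|)<\infty$ for some $c_k>0$; or*

*(ii) $\phi_e$ and the $\phi_k$ have no real zeros.*

*Then the distribution of $(Y,Z,T_1,W_1,T_2,W_2)$ determines $\theta$, $F$ and the distribution of $X$.*

**Theorem 2.** *Fix any $N$, and let $A$ be sufficiently large.*

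*(a) There are two models with the same law of $X$ and the same law of the observations, but different $F$, that satisfy Assumptions 1, 2, 3(b) and 4.*

*(b) There are two models with the same law of the observations, but different $\theta$, that satisfy Assumptions 1–4 apart from (2). In both, $X$ is Brownian motion.*

Thus uncorrelated scores, which are all that the Karhunen–Loève expansion guarantees, do not permit consistent estimation in general under sparse sampling.

### 4.2 Basic results for mFPCA

From now on, $O_p$ statements are uniform over the distributions satisfying the stated assumptions. We choose the signs of the $\psi_k$ to agree with those of the empirical eigenfunctions. This affects neither $F$ nor the assumptions.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\epsilon_n=J^{-\beta}+n_1^{-1/2}(1+J/N)\to0$, then*
$$
\sup_kk^{-1-3\alpha/2}\|\widehat\xi_k(X)-\xi_k\|_2=O_p(\epsilon_n).
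$$

*(b) If $n_1\asymp n$, $J\asymp n^{1/8}$ and $\kappa$ is small, the following holds with probability tending to one. The functions $\widehat\psi_1,\dots,\widehat\psi_L$ are orthonormal, and $\|\widehat\mu-\mu\|_\infty$, $|\widehat\lambda_k-\lambda_k|$, $\|\widehat\psi_k-\psi_k\|_\infty$ and $\|\widehat a_k-a_k\|_\infty$ are at most $n^{-\beta/16}$ for all $k\le L$.*

### 4.3 Minimax theory for PLFAM

Define
$$
\rho_{n,N}=\sum_{k\ge1}\frac{k^{-2b}}{\{(1+Nk^{-\alpha})\log n\}^{r}}\asymp(\log n)^{-r}\times
\begin{cases}
N^{-r},&2b-1>\alpha r,\\
N^{-r}\log N,&2b-1=\alpha r,\\
N^{-(2b-1)/\alpha},&2b-1<\alpha r.
\end{cases}
$$
The three cases follow by splitting the sum at $k=N^{1/\alpha}$.

**Theorem 3.** *(a) Under Assumptions 1–4 there is $\tau>0$ such that, for $2\le N\le n^\tau$, the estimator of Section 3.3 satisfies*
$$
\|\widehat F-F\|_2^2+|\widehat\theta-\theta|=O_p(\rho_{n,N}).
$$
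*(b) If Assumption 3(b) is omitted, then for each $r'<r$ there is an estimator, using two measurements per subject, for which the same sum is $O_p\{(\log n)^{-r'}\}$.*

The next theorem does not require Assumption 3.

**Theorem 4.** *Suppose that Assumptions 1, 2 and 4 hold with*
$$
\beta=1,\qquad b>2+\alpha\max(r,3)/2. \tag{11}
$$
*Let $N\ge n^\tau$ for any fixed $\tau>0$, and take $\tau'$ sufficiently small. For some $c>0$, the estimator of Section 3.4 satisfies*
$$
\|\widehat F-F\|_2^2+\big|\widehat\theta-\theta-\Sigma^{-1}P_n(\widetilde Z\varepsilon)\big|=O_p\{(N\log n)^{-r}+n^{-1/2-c}\}.
$$
*In particular, for a fixed model with $N\log n/n^{1/(2r)}\to\infty$,*
$$
n^{1/2}(\widehat\theta-\theta)\to\mathrm{Normal}\big(0,\ \Sigma^{-1}\mathbb E(\varepsilon^2\widetilde Z\widetilde Z^\top)\Sigma^{-1}\big)\quad\text{in distribution.}
$$

**Theorem 5.** *Let $A$ exceed a constant depending only on $p$, and fix any $\mu$ and $\mathcal C$ satisfying Assumption 1. Let $\mathcal P_0$ contain the models satisfying Assumptions 1–4 in which $X$ is Gaussian with this mean and covariance and $e_1$ is standard normal. If $N\le n^{D_0}$ for a fixed $D_0$, there is $c>0$ such that*
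$$
\liminf_n\ \inf_{\widehat F}\ \sup_{\mathcal P_0}\ \mathbb P\big(\|\widehat F-F\|_2^2\ge c\rho_{n,N}\big)\ge1/4 .
$$
*If $p\ge1$, there is $c>0$ such that, for every sequence $N\ge2$,*
$$
\liminf_n\ \inf_{\widehat\theta}\ \sup_{\mathcal P_0}\ \mathbb P\big\{|\widehat\theta-\theta|\ge c(n^{-1/2}+\rho_{n,N})\big\}\ge1/4 .
$$

Combining Theorems 3–5 gives the following.

**Corollary 1.** *Consider a nonempty class defined by Assumptions 1–4, with $A$ as in Theorem 5 and $p\ge1$.*

*(a) For $2\le N\le n^\tau$, the minimax rate in probability for both $\|\widehat F-F\|_2^2$ and $|\widehat\theta-\theta|$ is $\rho_{n,N}$.*

*(b) Under (11), the minimax rate for $|\widehat\theta-\theta|$ is*
$$
n^{-1/2}+(N\log n)^{-r}\qquad\text{for all }N\ge2,
$$
*and that for $\|\widehat F-F\|_2^2$ is $(N\log n)^{-r}$ for $2\le N\le n^{1/(2r)}$. Uniform root-$n$ estimation of $\theta$ is possible if and only if $N\gtrsim n^{1/(2r)}/\log n$.*

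**Remarks:**

1. For bounded $N$, the rate is $(\log n)^{-r}$ for every $\alpha>1$ and $b>1/2$. This is also the rate of Fan and Truong (1993) for one covariate with known normal error. The lower bound holds with known Gaussian distributions and known eigenfunctions, whereas the upper bound uses none of this knowledge.

2. The lower bounds come from additive components that oscillate too quickly to be distinguished from regression noise. When such a component enters both $Y$ and $Z$, it acts as a hidden confounder. Its variance determines the error in $\theta$, which explains why that error has the order of the squared error in $F$.

3. The normal limit in Theorem 4 is that of least squares applied to the true residuals $\widetilde Y$ and $\widetilde Z$. Wong et al. (2019, Theorem 2), who treat finitely many components without assuming (2), find an extra variance term caused by estimating the eigenfunctions. No such term arises under (2), because $\widetilde Z$ is orthogonal to every function of $X$.

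## 5 Concluding Remarks

### 5.1 Contributions

Additive regression on principal component scores does not require consistent estimates of the individual scores. Under independence and (2), pairs of measurements determine the entire model, and the logarithmic rate they deliver cannot be improved over our smoothness class. Additional measurements help polynomially. Under (11), on the order of $n^{1/(2r)}$ measurements per subject already give the same limit distribution for $\widehat\theta$ as known regression functions.

### 5.2 Limitations

We have not determined the minimax rate for $F$ when $N>n^{1/(2r)}$. Without (11), our bounds are shown to match only for $N\le n^\tau$, where $\tau$ is small. The term $\rho_{n,N}$ in the lower bound for $\theta$ uses a regression error that has conditional mean zero but is not independent of $Z$. The observation times are taken to be uniform, and the tuning constants depend on the class. Data-driven tuning and finite-sample performance are not studied here.

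---

# Supplementary Material

Section A proves Proposition 2, and Section B proves the other results. Positive constants $c$ and $C$ may change from line to line, and $n$ is taken to be large.

## A Theory for mFPCA

**Proof of Proposition 2.** Assumptions 1 and 2 bound all moments of $X(t)+e_1$ uniformly in $t$. Expand the square of (4). Pairs of terms sharing $s\in\{0,1,2\}$ measurement indices contribute $O\{(J/N)^s\}$ to its expectation. The average of (4) thus has standard deviation $O\{n_1^{-1/2}(1+J/N)\}$, and its pointwise bias is $O(J^{-\beta})$. The same bounds hold for $\widehat\mu$. Consequently
$$
\Delta:=\|\widehat\mu-\mu\|+\|\widehat{\mathcal C}-\mathcal C\|_{\rm op}=O_p(\epsilon_n).
$$

Before truncation, Weyl's inequality gives $|\widehat\lambda_k-\lambda_k|\le\Delta$, so $\|(\mathcal C-\lambda_k)\widehat\psi_k\|\le2\Delta$. The rest of the spectrum of $\mathcal C$ is at distance at least $A^{-1}k^{-\alpha-1}$ from $\lambda_k$. Hence $\|\widehat\psi_k-\psi_k\|\le Ck^{\alpha+1}\Delta$. Projection and truncation do not increase these errors, and after them
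$$
\|\widehat\lambda_k^{-1/2}\widehat\psi_k-\lambda_k^{-1/2}\psi_k\|\le Ck^{1+3\alpha/2}\Delta .
$$
The error in $\widehat\mu$ adds at most $Ck^{\alpha/2}\Delta$ to the score error. This proves (a).

For (b), summing the variances over the $J^2$ cells gives
$$
\|\widehat\mu-\mu\|_\infty+\|\widehat{\mathcal C}-\mathcal C\|_\infty=O_p(J^{-\beta}+J^2n^{-1/2})=O_p(n^{-\beta/8}).
$$
For small $\kappa$, the unmodified eigenpairs satisfy $\widehat\lambda_k\ge\lambda_k/2$ for all $k\le L$ with probability tending to one. They also satisfy
$$
\widehat\lambda_k(\widehat\psi_k-\psi_k)=(\widehat{\mathcal C}-\mathcal C)\widehat\psi_k+\mathcal C(\widehat\psi_k-\psi_k)-(\widehat\lambda_k-\lambda_k)\psi_k .
$$
Therefore $\max_{k\le L}\|\widehat\psi_k-\psi_k\|_\infty=O_p(L^{2\alpha+1}n^{-\beta/8})$. For small $\kappa$, the truncation of these eigenfunctions is inactive and all the stated bounds follow. ∎

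## B Theory for PLFAM

Under Assumption 4, $|h_k|_r\le Ck^{-b}$. Since $\mathbb Eh_k(\xi_k)=0$, we have $|h_k(x)|\le Ck^{-b}(1+|x|)$. Assumption 2 and the Cauchy–Schwarz inequality then give
$$
|\chi_k(u)|\le Ck^{-b}|u|,\qquad \|\phi_k^{(j)}\|_\infty+\|\chi_k^{(j)}\|_\infty\le C^{j+1}\sqrt{j!}\quad(j\ge0). \tag{S.1}
$$
We use four lemmas, which are proved in Section B.6.

**Lemma 1.** *Every $H\in\mathcal H$ satisfies $\sum_\omega(1+|\omega|)|c_{k\omega}|\le C\ell^2k^{-b}$. Under Assumptions 2 and 4, there are real trigonometric polynomials $H_k^*$ of the form in Section 3.2 that satisfy the second constraint in (5) and*
$$
\|H_k^*(\xi_k)-h_k(\xi_k)\|_2\le Ck^{-b}(\Omega_k^{-r}+n^{-1}).
$$

**Lemma 2.** *Let $g:\mathbb R\to\mathbb C$ satisfy $\|g^{(j)}\|_\infty\le B_0^{j+1}\sqrt{j!}$ for all $j\ge0$. Let $x,c,\eta\in(0,1]$ and $0<V^2\le\tau\ell$, and put*
$$
m=\Big\lfloor\frac{c\ell}{2\log(6/x)}\Big\rfloor .
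$$
*Take $m+1$ equally spaced nodes from $-xV$ to $xV$, or the single node $0$ if $m=0$. If $\tau\le\tau_0(B_0,c,\eta)$, any polynomial of degree at most $m$ that is within $n^{-c}$ of $g$ at the nodes is within $(1+2B_0)n^{-c\eta/4}$ of $g$ on $[-x^\eta V,x^\eta V]$.*

In Lemmas 3 and 4, $H$ stands for $H\{\widehat\xi(X)\}$.

**Lemma 3.** *In the setting of Theorem 4, $\sup_{H\in\mathcal H}|\widehat R(H)-P_n(U-H)^2|=O_p(n^{-1/2-c})$.*

**Lemma 4.** *In the setting of Theorem 4, condition on the first subsample and fix $H^*\in\mathcal H$. Put $d_H=(U-H)^2-(U-H^*)^2$. For $n^{-1/4}\le s\le\ell^4$,*
$$
\mathbb E\sup_{H\in\mathcal H:\ \|H-H^*\|_2\le s}|P_nd_H-\mathbb Ed_H|\le\ell^Cn^{-1/2}s^{1/4}.
$$

### B.1 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Integrating over $(T_1,e_1)$ replaces $S$ by $\xi_k$ in $m_S$ and $m_{US}$. Conditioning on $(X,e_2)$ then replaces $U$ by $H_U$. Write
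$$
X(t)+e_2=a\xi_k+X^-,\qquad H_U=h_k(\xi_k)+H^-,
$$
where $(X^-,H^-)$ is independent of $\xi_k$. Put $b_0=\mathbb E\exp(\mathrm ivX^-)$ and $b_1=\mathbb E\{H^-\exp(\mathrm ivX^-)\}$. With $\phi_k$, $\chi_k$ and their derivatives evaluated at $av$,
$$
m_1=\phi_kb_0,\qquad m_U=\chi_kb_0+\phi_kb_1,\qquad \mathrm im_S=\phi_k'b_0,\qquad \mathrm im_{US}=\chi_k'b_0+\phi_k'b_1 .
$$
Both $b_0$ and $b_1$ cancel in the ratios:
$$
\mathrm i\frac{m_S}{m_1}=\frac{\phi_k'}{\phi_k},\qquad \mathrm i\Big(\frac{m_{US}}{m_1}-\frac{m_Um_S}{m_1^2}\Big)=\Big(\frac{\chi_k}{\phi_k}\Big)' .
$$
Integrate, using $\phi_k(0)=1$ and $\chi_k(0)=0$. ∎

**Proof of Theorem 1.** The conditional moments $\mathbb E(W_1\mid T_1)$ and $\mathbb E(W_1W_2\mid T_1,T_2)$ determine $\mu$ and $\mathcal C$. They therefore determine the eigenpairs up to sign, and the functions $m_G$, which are continuous in $t$. Choose $t$ with $a_k(t)\ne0$. We have
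$$
m_1(v)=\exp\{\mathrm iv\mu(t)\}\phi_e(v)\prod_l\phi_l\{va_l(t)\}. \tag{S.2}
$$

Under (ii), no factor vanishes and $\sum_l|1-\phi_l\{va_l(t)\}|\le v^2\mathcal C(t,t)/2$. Thus $m_1$ has no zero, and (6) determines $\phi_k$ and $\chi_k$ everywhere. Under (i), (6) determines them near zero. Both are analytic in a strip around the real line, so they are again determined everywhere.

Uniqueness of Fourier transforms gives the law of $\xi_k$ and, almost surely, the function $h_k$. We thus obtain the law of $X$, the regression $H_U$, and $\sigma^2(U)=\operatorname{var}(U)-\sum_k\mathbb Eh_k^2$. Now apply (3). ∎

### B.2 Proof of Theorem 2

Brownian motion satisfies Assumption 1 with $\alpha=2$ and $\beta=1$. Its Lévy expansion can be written as
$$
X'+\sum_{j=1}^M\zeta_j\Lambda_j .
$$
Here $M\ge2N+1$ is a power of two, the $\Lambda_j$ are the tent functions of one dyadic level, and the $\zeta_j$ are independent standard normal variables, independent of the Gaussian process $X'$. The first standardized score is $\xi'+\sum_j\varrho_j\zeta_j$, where $\xi'$ is a function of $X'$. Each $\varrho_j$ is positive, because $\psi_1(t)=\sqrt2\sin(\pi t/2)$.

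Take standard normal measurement errors and condition on the observation times. At most one tent is nonzero at each time. The measurements therefore depend on the $\zeta_j$ only for $j$ in a set $\mathcal D$ with $|\mathcal D|\le N$.

*(a)* Take $\omega$ large. Replace $\zeta_j$ by a uniform variable on $[-\pi/(\omega\varrho_j),\pi/(\omega\varrho_j)]$ plus an independent centered normal variable, keeping its variance equal to one. Obtain $X$ by multiplying the resulting process by an independent variable that equals $2$ with probability $1/4$ and $0$ otherwise.

The covariance is unchanged. The moment generating function of a centered uniform variable is bounded by that of a normal variable with the same variance, so Assumption 2 holds with $A\ge2$. Each score is symmetric and has an atom of mass $3/4$ at zero. Hence $\phi_k(u)\ge\max(1/2,1-u^2/2)\ge\exp(-u^2)$, which is Assumption 3(b).

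Let $F_\pm=\pm\delta\sin(\omega\xi_1/2)$, with $\delta>0$ small enough for Assumption 4. Take $\theta=0$ and independent standard normal $Z$ and $\varepsilon$. If the multiplier is zero, both regressions vanish. Otherwise choose $j\notin\mathcal D$. Given all underlying variables except $\zeta_j$, the measurements are fixed and $\omega\xi_1/2$ is uniform modulo $2\pi$. The two signs therefore give the same law of the observations.

*(b)* Let $X$ be Brownian motion. Let $\pi_j$ be the uniform density on $[-\pi/\varrho_j,\pi/\varrho_j]$ divided by the standard normal density. This function is bounded, $\mathbb E\pi_j(\zeta_j)=1$, and $\mathbb E\{\pi_j(\zeta_j)\exp(\mathrm im\varrho_j\zeta_j)\}=0$ for every nonzero integer $m$. For $0\le s\le M$, put
$$
\Gamma_s=\binom Ms^{-1}\sum_{|\mathcal S|=s}\ \prod_{j\in\mathcal S}\pi_j(\zeta_j).
$$

Let $v$ be a bounded function of the measurements. If $s>N$, every $\mathcal S$ contains an index outside $\mathcal D$. Integrating over that coordinate gives $\mathbb E\{\Gamma_s\exp(\mathrm im\xi_1)v\}=0$ for nonzero integers $m$. Also, with $(s)_j$ denoting the falling factorial,
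$$
\mathbb E(\Gamma_sv)=\sum_{\mathcal D'\subset\mathcal D}\frac{(s)_{|\mathcal D'|}(M-s)_{|\mathcal D|-|\mathcal D'|}}{(M)_{|\mathcal D|}}\ \mathbb E\Big\{v\prod_{j\in\mathcal D'}\pi_j(\zeta_j)\Big\}.
$$
This is a polynomial in $s$ of degree at most $N$, with value $\mathbb Ev$ at zero. Let $w_s$ be the Lagrange weights that recover such a polynomial at zero from its values at $N+1,\dots,2N+1$. Then $\Gamma=\sum_sw_s\Gamma_s$ is a bounded function of $X$ that does not depend on the times, and
$$
\mathbb E(\Gamma v)=\mathbb Ev,\qquad \mathbb E(\Gamma v\sin\xi_1)=0,\qquad \mathbb E(\Gamma v\sin^2\xi_1)=\tfrac12\mathbb Ev .
$$

For small $\delta>0$, define two models with $Y,Z\in\{-1,1\}$:
$$
\begin{aligned}
&\mathbb E(Z\mid X)=0,&&\mathbb E(Y\mid Z,X)=\delta\sin\xi_1;\\
&\mathbb E(Z\mid X)=\delta\Gamma\sin\xi_1,&&\mathbb E(Y\mid Z,X)=-\tfrac12\delta^2Z+\delta\sin\xi_1 .
\end{aligned}
$$
Both have $\Sigma\ge1/2$. In both, $\mathbb E(Zv)=0$, $\mathbb E(Yv)=\delta\mathbb E(v\sin\xi_1)$ and $\mathbb E(YZv)=0$. These expectations determine the law of the binary pair given the measurements. The observations thus have the same law, while $\theta$ equals $0$ in one model and $-\delta^2/2$ in the other. ∎

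### B.3 Proof of Theorem 3

Condition on the first subsample, on the event in Proposition 2(b).

Call an error *negligible* if it is at most $n^{-c}$ with probability tending to one, uniformly in the indices involved, where $c>0$ does not depend on $\tau$ once $\tau$ is small. Each of $N$, $K$, $V$, $\ell$ and $\exp(CV^2)$ is at most $n^{C\tau}$, with $C$ free of $\tau$. A negligible error multiplied by such a factor remains negligible after $\tau$ is decreased. We use this finitely many times and fix $\tau$ last. Factors of $L$ are tracked explicitly.

*Step 1.* Let $\widehat S$ be the estimated version of $S$. Proposition 2(b) and the moment bounds give
$$
\|\widehat S-S\|_4\le Ck^{3\alpha/2}n^{-\beta/16},\qquad \|\widehat S\|_8+\|S\|_8\le Ck^{\alpha/2}.
$$
For $s,t$ in one bin, $\|X(s)-X(t)\|_2\le CJ^{-\beta/2}\le Cn^{-\beta/16}$. Each $\widehat m_G$ therefore has bias at most $Ck^{3\alpha/2}Vn^{-\beta/16}$ on $[-V,V]$.

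At any $v$, both $\widehat m_G(v)$ and $\widehat m_G'(v)$ have standard deviation at most $Ck^{\alpha/2}(J/n)^{1/2}$. This follows from Hölder's inequality, with $U\in L^4$ and $\widehat S,W_2\in L^8$. Apply $\sup_{[-V,V]}|g|\le|g(0)|+\int_{-V}^V|g'|$ to $g=\widehat m_G-\mathbb E\widehat m_G$, sum over $k\le L$, and use Markov's inequality. For small $\kappa$, with probability tending to one,
$$
\max_{k\le L,\ G}\ \sup_{|v|\le V}|\widehat m_G(v)-m_G(v)|\le n^{-\beta/20}.
$$

By (S.2) and Assumption 3(b), $|m_1|\ge\exp(-CV^2)=n^{-C\tau}$ on $[-V,V]$. Also $|m_G|\le C$, since $S$ may be replaced by $\xi_k$. The integrals in (6) are thus bounded by $n^{C\tau}$ and estimated with error at most $n^{-\beta/20+C\tau}$. By (S.1), replacing $a_k(t_k)$ by $\widehat a_k(t_k)$ in the argument costs at most $CVn^{-\beta/16}$. For small $\tau$, Step 1 has error at most $n^{-c_1}$ on $[-x_kV,x_kV]$, where $c_1=\beta/40$.

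*Step 2.* Apply Lemma 2 with $x=x_k$ and $c=c_1$, and put $c_2=c_1\eta/5$. We obtain
$$
|\check\phi_k(u)-\phi_k(u)|+|\check\chi_k(u)-\chi_k(u)|\le n^{-c_2},\qquad |u|\le x_k^\eta V,\quad k\le L. \tag{S.3}
$$
The exponent $c_2$ does not depend on $\kappa$. We now fix $\kappa\le c_2/2$, small enough for the preceding bounds. Then $Ln^{-c_2}$ and $L^{1-\alpha}$ are negligible, and $K\le L$ for small $\tau$.

Since $|\widehat a_l|\le2A^2x_l$, all arguments in the definition of $\check\phi_e$ lie in the range of (S.3). For numbers in the unit disc,
$$
\Big|\prod_lz_l-\prod_lz_l'\Big|\le\sum_l|z_l-z_l'|. \tag{S.4}
$$
Using also $|1-\phi_l(u)|\le u^2/2$, the denominator of $\check\phi_e$ differs from the infinite product in (S.2) by at most $CLn^{-c_2}+CV^2L^{1-\alpha}$. That product has modulus at least $n^{-C\tau}$. Hence $\check\phi_e-\phi_e$ is negligible on its stated range.

*Step 3.* We first show that many subjects are regular. We have $\mathbb E\gamma_{kk}=1$ and $0\le\gamma_{kk}\le4A^2$, so $\mathbb P(\gamma_{kk}\ge1/2)\ge1/(8A^2)$. For $l\ne k$, orthogonality and Hoeffding's inequality give
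$$
\mathbb P\big[|\gamma_{kl}|>D\{\log(2l)/N\}^{1/2}\big]\le2(2l)^{-D^2/(32A^4)} .
$$
Choose $D$ so that the sum over $l\ge1$ is at most $1/(16A^2)$. A subject is then $k$-regular with probability at least $1/(16A^2)$. By Hoeffding's inequality and a union bound, with probability tending to one there are at least $cn$ such subjects for every $k\le K$. Regularity depends only on the times, on which we now condition.

For a $k$-regular subject and $|\omega|\le\varsigma y_kV$,
$$
\sum_jv_j^2=\frac{\omega^2}{N\gamma_{kk}\widehat\lambda_k}\le2A\varsigma^2V^2 ,
$$
and for $l\le L$ with $l\ne k$,
$$
|\widehat u_l|=|\omega|\Big(\frac{\widehat\lambda_l}{\widehat\lambda_k}\Big)^{1/2}\frac{|\gamma_{kl}|}{\gamma_{kk}}\le2AD\varsigma Vl^{-\alpha/2}\{\log(2l)\}^{1/2}.
$$
Choose $\varsigma\le1$, depending only on $A$ and $\alpha$, so that $|v_j|\le V/(2A^2)$ and $|\widehat u_l|\le x_l^{1/2}V\le x_l^\eta V$. All nuisance functions are then evaluated where Step 2 is accurate, even though $\omega$ may be much larger than $V$.

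Put $u_l=\sum_jv_ja_l(T_j)$. Since $\sum_j|v_j|\le CN^{1/2}V$, for small $\tau$ we have
$$
\max_{l\le L}|u_l-\widehat u_l|\le n^{-c_2},\qquad \sum_{l>L}u_l^2\le CNV^2L^{1-\alpha},\qquad \sum_{l\ne k}u_l^2\le CV^2. \tag{S.5}
$$
The middle quantity is negligible. Define
$$
B=\prod_j\big[\exp\{\mathrm iv_j\mu(T_j)\}\phi_e(v_j)\big]\prod_{l\ne k}\phi_l(u_l),\qquad Q=\mathbb EU+\sum_{l\ne k}\frac{\chi_l(u_l)}{\phi_l(u_l)} .
$$
By Assumption 3(b), $B$ and each of its factors have modulus at least $n^{-C\tau}$. By (S.1), (S.5) and the Cauchy–Schwarz inequality, $|Q|\le n^{C\tau}$ and the terms of $Q$ with $l>L$ have a negligible sum. It follows from (S.3)–(S.5) that $\widehat B-B$ and $\widehat Q-Q$ are negligible, uniformly over regular subjects. Replacing $(\widehat B,\widehat Q)$ by $(B,Q)$ therefore changes the averages of (8) negligibly.

Independence of the scores gives the exact identities
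$$
\mathbb E\Big\{B^{-1}\exp\Big(\mathrm i\sum_jv_jW_j\Big)\ \Big|\ T\Big\}=\phi_k(u_k),\qquad
\mathbb E\Big\{(U-Q)B^{-1}\exp\Big(\mathrm i\sum_jv_jW_j\Big)\ \Big|\ T\Big\}=\chi_k(u_k).
$$
By (S.1) and (S.5), these values are within $Cn^{-c_2}$ of $\phi_k(\omega)$ and $\chi_k(\omega)$. The corresponding averages have conditional variance at most $n^{-1+C\tau}$.

At most $n^{C\tau}$ pairs $(k,\omega)$ are needed, counting grid points and interpolation nodes. Chebyshev's inequality and a union bound show that the errors at all of them are negligible, say at most $n^{-c_3}$. If $y_k<1$, apply Lemma 2 with $x=y_k$, $c=c_3$ and $\varsigma V$ in place of $V$. We conclude that $\widehat\phi_k-\phi_k$ and $\widehat\chi_k-\chi_k$ are negligible on $\ell^{-1}\mathbb Z\cap[-2\Omega_k,2\Omega_k]$ for all $k\le K$.

*Step 4.* By Lemma 1 and (5), the absolute values of the coefficients of any $H\in\mathcal H$ sum to at most $C\ell^3K\le n^{C\tau}$. Formula (9) then shows that $\sup_{\mathcal H}|\widehat R-R|$ is negligible.

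Let $H^*=\mathbb EU+\sum_{k\le K}\{H_k^*-\mathbb EH_k^*(\xi_k)\}$, which belongs to $\mathcal H$. By independence and Lemma 1,
$$
\|H^*(\xi)-H_U\|_2^2\le C\sum_{k\le K}k^{-2b}\Omega_k^{-2r}+CK^{1-2b}+Cn^{-2}. \tag{S.6}
$$
For $k\le N^{1/\alpha}$, the summands are bounded by a constant times those defining $\rho_{n,N}$. Since $\alpha\eta r<2b-1$, the others sum to at most
$$
C\ell^{-r}\sum_{k>N^{1/\alpha}}k^{-2b}(k^\alpha/N)^{\eta r}\le C\ell^{-r}N^{-(2b-1)/\alpha}\le C\rho_{n,N}.
$$
The same bound holds for $K^{1-2b}$ by (7). Thus (S.6) is $O(\rho_{n,N})$.

Finally, $\rho_{n,N}\ge n^{-C\tau}$, so negligible terms are $o_p(\rho_{n,N})$ for small $\tau$. Since $R(H)=\sigma^2(U)+\|H(\xi)-H_U\|_2^2$, the definition of $\widehat H$ gives
$$
\|\widehat H(\xi)-H_U\|_2^2+|\widehat\sigma^2(U)-\sigma^2(U)|=O_p(\rho_{n,N}).
$$
By Lemma 1, $\widehat H_k$ has Lipschitz constant at most $C\ell^2k^{-b}$. Proposition 2(a) therefore makes $\|\widehat H_U-\widehat H(\xi)\|_2$ negligible. Part (a) follows from (3) and $\Sigma\succeq A^{-1}I$.

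*Part (b).* Keep only two measurements per subject. There is a constant $v_0>0$ such that $|m_1(v)|\ge1-v^2\operatorname{var}\{X(t)+e_1\}/2\ge1/2$ for $|v|\le v_0$. On this interval, Step 1 needs no lower bound on the characteristic functions.

Decrease $\eta$ so that $r(1-\eta)\ge r'$, and apply Lemma 2 with $x=x_kv_0/V$. The resulting estimates of $\phi_k$ and $\chi_k$ have negligible error up to frequency $2\Omega_k=(x_kv_0)^\eta V^{1-\eta}$. Use them directly in Step 4. The right side of (S.6) is now at most
$$
C\ell^{-r(1-\eta)}\sum_kk^{-2b+\alpha\eta r}+C\ell^{-r}=O(\ell^{-r'}),
$$
and the rest of the argument is unchanged. ∎

### B.4 Proof of Theorem 4

Evaluate all members of $\mathcal H$ at $\widehat\xi(X)$. Write $r_n=(N\ell)^{-r}+n^{-1/2-c}$, where $c>0$ may decrease during the proof. The choices in Section 3.4 give
$$
\epsilon_n^2\le C\ell(n^{-1/2}N^{-1}+n^{-1})\le n^{-1/2-c}.
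$$
Let $H^*=\mathbb EU+\sum_{k\le K}H_k^*$. Lemma 1, Proposition 2(a) and the triangle inequality yield
$$
\|H^*-H_U\|_2\le C(N\ell)^{-r/2}\sum_kk^{\alpha r/2-b}+CK^{1-b}+\frac Cn+O_p(\ell^2\epsilon_n)\sum_kk^{1+3\alpha/2-b}.
$$
By (11), both series converge and $K^{1-b}\le CN^{-r/2-1/\alpha}\le C(N\ell)^{-r/2}$. Hence $\|H^*-H_U\|_2^2=O_p(r_n)$.

Lemma 3 and the definition of $\widehat H$ give $P_nd_{\widehat H}\le O_p(n^{-1/2-c})$. For every $H$,
$$
\mathbb Ed_H=\|H-H_U\|_2^2-\|H^*-H_U\|_2^2 .
$$
Lemma 4 with $s=\ell^4$ covers all of $\mathcal H$, so $\|\widehat H-H^*\|_2^2=O_p(r_n+\ell^Cn^{-1/2})$. Consequently $\|\widehat H-H^*\|_2\le n^{-c'}$ with probability tending to one, for some $0<c'<1/4$. A second application of Lemma 4, with $s=n^{-c'}$, gives
$$
\|\widehat H-H_U\|_2^2+|P_nd_{\widehat H}|=O_p(r_n). \tag{S.7}
$$

Next,
$$
P_n(U-H^*)^2-P_n\widetilde U^2=P_n(H^*-H_U)^2-2P_n\{\widetilde U(H^*-H_U)\}.
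$$
The first term is $O_p(r_n)$ by Markov's inequality. Given the first subsample, the second has mean zero and standard deviation at most
$$
Cn^{-1/2}\|H^*-H_U\|_4\le Cn^{-1/2}\|H^*-H_U\|_2^{1/4}\|H^*-H_U\|_6^{3/4}=O_p(n^{-1/2-c}).
$$
Here we used $|H^*|\le C\ell^3$ and $\|H_U\|_6\le C$. Together with (S.7) and Lemma 3, this gives $\widehat\sigma^2(U)=P_n\widetilde U^2+O_p(r_n)$.

By (3), the estimates of $\Sigma$ and $\mathbb E\widetilde Z\widetilde Y$ equal $P_n\widetilde Z\widetilde Z^\top$ and $P_n\widetilde Z\widetilde Y$, up to $O_p(r_n)$. Since $\widetilde Y=\widetilde Z^\top\theta+\varepsilon$ and fourth moments are bounded,
$$
\widehat\theta-\theta=\Sigma^{-1}P_n(\widetilde Z\varepsilon)+O_p(r_n).
$$
The bound for $\widehat F$ follows from (3) and (S.7). The normal limit follows from the central limit theorem, because $n_1/n\to0$. ∎

### B.5 Proof of Theorem 5

*Hidden oscillations.* Suppose that $N\le n^{D_0}$. Put $K=\lceil N^{1/\alpha}\rceil$ and $D_1=2D_0+4$, and define
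$$
\omega_k^2=D_1(1+A^3Nk^{-\alpha})\ell,\qquad \delta_k=k^{-b}\omega_k^{-r},\qquad G=\sum_{k\le K}\delta_k\sin(\omega_k\xi_k).
$$
The $k$th summand has mean zero and seminorm $|\cdot|_r$ at most $k^{-b}$. Let $s^2=\sum_{k\le K}\delta_k^2/2$. In the series defining $\rho_{n,N}$, the terms with $K/2\le k\le K$ dominate the tail $k>K$ up to a constant. Therefore
$$
\mathbb EG^2\asymp s^2\asymp\rho_{n,N}\to0 .
$$

Let $O=(T_j,W_j)_{j\le N}$. Given $O$ and all other scores, $\xi_k$ is normal with variance
$$
\Big\{1+\sum_ja_k(T_j)^2\Big\}^{-1}\ge(1+A^3Nk^{-\alpha})^{-1}.
$$
Thus $\omega_k\xi_k$ is conditionally normal with variance at least $D_1\ell$. The $m$th Fourier coefficient of its law modulo $2\pi$ has modulus at most $n^{-D_1m^2/2}$. That law is therefore within $2n^{-D_1/2}$ of uniform in total variation.

Replace the $K$ phases, one at a time, by independent uniform phases $\Theta_k$, and put $G_0=\sum_k\delta_k\sin\Theta_k$. Each replacement changes the joint law with $O$ by at most $2n^{-D_1/2}$. For $n$ independent copies,
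$$
\mathrm{TV}\big\{\mathrm{Law}(O,G)^{\otimes n},\ \mathrm{Law}(O,G_0)^{\otimes n}\big\}\le2nKn^{-D_1/2}\to0. \tag{S.8}
$$
The variable $G_0$ is symmetric, has variance $s^2$ and is independent of $(X,O)$.

*The bound for $F$.* Take $\theta=0$, $F=\pm G$, and independent standard normal $Z$ and $\varepsilon$. Both models belong to $\mathcal P_0$. By (S.8) and the symmetry of $G_0$, the total variation distance between their samples tends to zero. The regressions are at distance $2\|G\|_2$, so the two-point testing inequality proves the first assertion.

*The bound for $\theta$.* It suffices to treat $p=1$, since independent standard normal coordinates can be appended. Let $M=\lceil s^{-2}\rceil$, let $G_1,\dots,G_M$ be further independent copies of $G_0$, and let $\varepsilon_0$ be an independent standard normal variable. Compare
$$
\begin{aligned}
&Z=G+G_1+\dots+G_M,&&Y=G+\varepsilon_0;\\
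&Z=G_0+G_1+\dots+G_M,&&Y=G_0+\varepsilon_0 .
\end{aligned}
$$
The first model has $\theta=0$ and $F=\mathbb E(Z\mid X)=G$. In the second, $(Y,Z)$ is independent of $X$, and exchangeability gives $\mathbb E(Y\mid Z,X)=Z/(M+1)$. It has $F=0$ and $\theta=1/(M+1)\asymp\rho_{n,N}$.

In both models, $\Sigma\ge Ms^2\ge1$. Moreover $Z$ is a sum of independent bounded symmetric terms, so $\mathbb EZ^4\le3\{2(M+1)s^2\}^2\le13$. Also $\mathbb EY^4\le4$. Both models thus belong to $\mathcal P_0$, and (S.8) gives a lower bound of order $\rho_{n,N}$.

Finally, take $F=0$, independent standard normal $Z$ and $\varepsilon$, and $\theta\in\{0,n^{-1/2}/2\}$. The Kullback–Leibler divergence between the samples is $1/8$, so their total variation distance is at most $1/4$. This gives a lower bound of order $n^{-1/2}$ for every $N$. For sufficiently large $D_0$, $N>n^{D_0}$ implies $\rho_{n,N}\le n^{-1/2}$. Using the larger of the two bounds at each $n$ completes the proof. ∎

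### B.6 Proofs of Lemmas

**Proof of Lemma 1.** The first claim follows from (5), the Cauchy–Schwarz inequality and $\sum_{\omega\in\ell^{-1}\mathbb Z}(1+|\omega|)^{-2}\le1+2\ell$.

For the second, take a fixed smooth cutoff $q$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\bar h$ be the $2\pi\ell$-periodic extension of $h_k(x)q(x/\ell)$. Then $\|\bar h\|_\infty\le C\ell k^{-b}$ and $|\bar h|_r\le Ck^{-b}$. Since $\mathbb P(|\xi_k|>\ell)\le2\exp(-c\ell^2)$, we have $\|\bar h(\xi_k)-h_k(\xi_k)\|_2\le Ck^{-b}/n$.

Let $\mathsf K$ be a real even Schwartz function whose Fourier transform takes values in $[0,1]$, equals one near zero and vanishes outside $[-1,1]$. Let $H_k^*$ be the convolution of $\bar h$ with $\Omega_k\mathsf K(\Omega_k\,\cdot)$. It has the required frequencies. The kernel integrates to one and its moments of positive order vanish, so Taylor's formula gives $\|H_k^*-\bar h\|_\infty\le Ck^{-b}\Omega_k^{-r}$. The Fourier coefficients of $H_k^*$ are dominated by those of $\bar h$. Since $r\ge2$, Parseval's identity bounds the weighted sum in (5) by $C\ell^2k^{-2b}\le\ell^3k^{-2b}$. ∎

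**Proof of Lemma 2.** Let $|u|\le x^\eta V$. For $m\ge1$, the node spacing is $2xV/m$, and every node is within $2V$ of $u$. The absolute values of the Lagrange basis polynomials at $u$ therefore sum to at most
$$
\sum_{j=0}^m\frac{(m/x)^m}{j!(m-j)!}\le(6/x)^m\le n^{c/2}.
$$
For $m=0$ the sum is one. The errors at the nodes thus contribute at most $n^{-c/2}$.

The interpolation remainder, applied to the real and imaginary parts of $g$, is at most
$$
\frac{2B_0^{m+2}(2x^\eta V)^{m+1}}{\sqrt{(m+1)!}}\le2B_0\Big(\frac{4B_0x^\eta V}{\sqrt{m+1}}\Big)^{m+1}.
$$
We have $V^2/(m+1)\le2\tau\log(6/x)/c$, and $x^{\eta/2}\{\log(6/x)\}^{1/2}$ is bounded on $(0,1]$. For small $\tau$, the expression in parentheses is therefore at most $(x/6)^{\eta/2}$, uniformly in $x$. By the choice of $m$, the remainder is at most $2B_0n^{-c\eta/4}$. ∎

**Proof of Lemma 3.** Let $X_I$ be the average of $X$ over the pilot bin containing $t$, and let $q\ge2$. Assumptions 1 and 2 give $\|X(t)-X_I\|_q\le C_q(J')^{-1/2}$. The Marcinkiewicz–Zygmund inequality, applied given $X$, gives $\|\bar X(t)-X_I\|_q\le C_qJ'N^{-1/2}$. Hence $\mathbb E\|\bar X-X\|^q\le C_qN^{-q/8}$. Taking $q>8/\tau$ shows that, with probability tending to one, $\|\bar X-X\|\le1$ for all subjects.

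The probability that any Poisson variable exceeds its cap is at most $n\exp(-cN)\to0$. We may therefore analyze uncapped products, formed with an infinite supply of independent measurements.

Condition on the first subsample and on every $(U,X,\bar X)$. For i.i.d. factors $G_j$, we have $\mathbb E\prod_{j\le\Pi}G_j=\exp\{\nu(\mathbb EG_1-1)\}$. Apply this to the factors in (10) and to their squared moduli:
$$
\mathbb E\,\mathcal E(w)=\exp(\mathrm i\langle w,X-\widehat\mu\rangle),\qquad
\mathbb E|\mathcal E(w)|^2=\exp\Big[\nu^{-1}\int w^2\{(X-\bar X)^2+\operatorname{var}(e_1)\}\Big].
$$
The conditional variance is thus at most $CN^{-1}\|w\|_\infty^2\exp(C\|w\|_\infty^2/N)$.

The quadratic terms in the loss use $w=\omega\widehat\lambda_k^{-1/2}\widehat\psi_k+\omega'\widehat\lambda_l^{-1/2}\widehat\psi_l$. For these functions,
$$
\|w\|_\infty^2\le C\tau'N\ell,\qquad \|w\|_\infty\le C(kl)^{\alpha/2}(1+|\omega|)(1+|\omega'|).
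$$
Put $\Delta_{kl}(\omega,\omega')=P_n\{\mathcal E(w)-\exp(\mathrm i\langle w,X-\widehat\mu\rangle)\}$ and $\delta_n=n^{-1/2+C\tau'}N^{-1/2}$. The conditional root mean square of $\Delta_{kl}$ is at most $C\delta_n(kl)^{\alpha/2}(1+|\omega|)(1+|\omega'|)$. By (5) and the Cauchy–Schwarz inequality,
$$
\sup_{\mathcal H}\Big|\sum_{\omega,\omega'}c_{k\omega}c_{l\omega'}\Delta_{kl}\Big|\le\ell^3(kl)^{-b}\Big\{\sum_{\omega,\omega'}\frac{|\Delta_{kl}|^2}{(1+|\omega|)^4(1+|\omega'|)^4}\Big\}^{1/2}.
$$
The conditional expectation of the right side is at most $C\ell^4\delta_n(kl)^{\alpha/2-b}$, which is summable in $k$ and $l$.

The linear terms are bounded in the same way, with $\omega'=0$ and an additional factor $(P_nU^2)^{1/2}=O_p(1)$ or $|c_0|\le C\ell^3$. The total error is $O_p(\ell^C\delta_n)$. Since $N\ge n^\tau$, this is $O_p(n^{-1/2-c})$ for sufficiently small $\tau'$. ∎

**Proof of Lemma 4.** Each $H_k$ has period $2\pi\ell$, and its supremum and Lipschitz constant are at most $C\ell^2k^{-b}$. Cover these functions in supremum norm at radius $c\epsilon k^{-b/2}$. The logarithm of the covering number is at most $C\ell^3k^{-b/2}/\epsilon$. Since $b>2$, the radii and the logarithms are both summable. Including the intercept, $\mathcal H$ has supremum-norm entropy at most $C\ell^3/\epsilon$.

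We have $d_H=(H^*-H)(2U-H-H^*)$ and $|H|\le C\ell^3$. The class of the $d_H$ therefore has envelope $\mathsf F=\ell^C(1+|U|)$ and $L^2$ bracketing entropy at most $\mathsf H(\epsilon)=1+\ell^C/\epsilon$. If $\|H-H^*\|_2\le s$, then
$$
\mathbb Ed_H^2\le\ell^C\|H-H^*\|_4^2<\delta^2,\qquad\text{where }\delta=\ell^{C'}s^{1/2}.
$$

For a class with second moments below $\delta^2$, Lemma 19.34 of van der Vaart (1998) bounds $n^{1/2}\mathbb E\sup|P_nd_H-\mathbb Ed_H|$ by a constant times
$$
\int_0^\delta\mathsf H(\epsilon)^{1/2}d\epsilon+n^{1/2}\,\mathbb E\big[\mathsf F\,1\{\mathsf F>cn^{1/2}\delta\,\mathsf H(\delta)^{-1/2}\}\big].
$$
The first term is at most $\ell^Cs^{1/4}$. Since $\mathbb EU^4\le C$, the second is at most $\ell^Cn^{-1}s^{-9/4}$, which is at most $\ell^Cs^{1/4}$ for $s\ge n^{-1/4}$. ∎
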